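# Error rates of hypothesis-based belief-space re-planning with process noise and an inexact filter

Claude

*Autonomous unpublished manuscript*

**Abstract** Platt, Kaelbling, Lozano-Perez and Tedrake localize a partially observed system by repeatedly planning to distinguish the most likely state from a few alternatives. Their convergence theorem needs deterministic dynamics and an exact Bayes filter. We prove finite-time guarantees that need neither. Divide the state space into $N$ cells, and suppose that the planner separates the observations predicted for any two cells by squared Hellinger distance at least $\sigma$ in expectation. Suppose also that the state changes cell at average rate at most $\nu\le\sigma/(8N)$, possibly adversarially, and that the predictions for the true cell have average Kullback–Leibler error at most $\eta$. We give a filter with $N$ weights, tuned to $\sigma$ and $\nu$, under which the long-run fraction of wrong hypotheses is

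$$O\!\left(\min\left\{1,\ \frac{N(\nu+\eta)+\nu\log(\sigma/\nu)}{\sigma}\right\}\right).$$

For $\sigma\le 1/9$, no algorithm improves on this in the worst case by more than an absolute constant. With an exact filter, a single sampled alternative achieves the same bound with $\eta=0$, provided the conditional probability of a change is at most $\nu$ in every round. Versions of both upper bounds hold when the planner cannot separate neighboring cells, as happens in continuous state spaces.

## 1 Introduction

A robot that cannot observe its state must often move in order to learn it. Planning such motions over all possible belief distributions is expensive, especially when the beliefs are multimodal. Platt, Kaelbling, Lozano-Perez and Tedrake [11] proposed an inexpensive alternative. It takes the most likely state as a hypothesis, plans a motion that distinguishes it from a few sampled states, updates the belief, and repeats. Their main theorem states that the true state eventually becomes the mode of the belief with probability one. It assumes deterministic dynamics, an exact filter, a planner that always succeeds, curvature bounds, and a floor on the belief density around every sample. Their own robot experiment satisfies neither of the first two assumptions: pushed boxes move unpredictably, and the filter is a coarse histogram.

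Later work on this method added a guarantee of reaching the goal [12] and identified problems in which planning is convex [10]. More recently, Christoffersen et al. [2] bounded the number of re-plans in static search with noiseless observations. Gao et al. [4] proved finite-sample concentration with an inaccurate observation model, assuming that every step supplies evidence against every distant hypothesis. In statistics, the idea of separating the two leading hypotheses goes back to Chernoff [1]. Mukherjee, Tripathy and Nowak [9] bound its sample complexity for a fixed unknown, assuming that each selected experiment separates the truth from every alternative. For a changing state, Khasminskii and Zeitouni [6] found error of order $\nu\log(1/\nu)$ in passive filtering of a fixed, slowly switching Markov chain. These results leave open the case in which the state moves and a plan need only be informative about the two states it was designed for. Uncertainty can then accumulate everywhere while the planner removes it from only two places.

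This paper determines the worst-case error rate in that case. We work with $N$ cells and assume only pairwise separation from the planner. Theorem 1 extends the guarantee of [11] to process noise, using an exact filter and two samples. Theorem 2 also removes the exact filter, and needs no model of the disturbances beyond their rate. Theorem 3 shows that both long-run rates are optimal up to absolute constants when all pairs of cells can be separated and $\sigma\le1/9$. In particular, tracking with small error can be guaranteed precisely when $\nu+\eta$ is small compared with $\sigma/N$.

Several ingredients are borrowed. These are Hellinger separation of convex sets [7], square-root likelihood arguments [15], and the exchangeability of a posterior sample with the truth [14]. Restoring weight to discarded hypotheses is familiar from online learning [5] and robot localization [8]. Our contributions are the rates, the particular restoration rule, and the potential arguments that accommodate a moving state. Section 2 defines the problem, Section 3 gives the algorithms, and Section 4 proves the bounds. Section 5 applies them to a continuous system with unmodeled drift.

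## 2 Problem Statement

Consider a system $x^+=f(x,u,d)$ with control $u$, disturbance $d$ and observation $z=h(x)+v$. The noise $v$ need not be Gaussian. When it is, we rescale it to have identity covariance. Time is divided into *rounds* $t=1,2,\ldots$. Each round executes one plan, which may use feedback, and produces an observation record $Z_t$.

The state space is divided into $N\ge2$ *cells*. The *label* $J_t$ is the index of the cell containing the state at the start of round $t$. Cells may be carried along by the disturbance-free dynamics, so that only disturbances change the label. For deterministic dynamics, we may instead label a trajectory by the cell of its initial state $\kappa$, and then the label never changes. The proofs use only the labels and the observations.

Cells that touch cannot in general be separated by a fixed margin. We therefore fix a reflexive, symmetric *neighbor* relation $i\sim j$, and never ask the planner to separate neighbors. Each cell has at most $M<N$ neighbors, counting itself.

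In round $t$ the algorithm names a hypothesis cell $a_t$. The round is a *miss* if $a_t$ and $J_t$ have no common neighbor. For $M=1$ this simply means $a_t\ne J_t$. If cells have diameter at most $r$ and neighboring cells are within distance $R$, then any round that is not a miss locates the state to within $2R+3r$. The objective is to keep $m_\tau$, the number of misses in the first $\tau$ rounds, small.

Logarithms are natural, $\log_+=\max(0,\log)$, and KL denotes Kullback–Leibler divergence. The squared Hellinger distance between densities is

$$H^2(Q,Q')=1-\int\sqrt{QQ'}.$$

## 3 Algorithm

As in [11], the filter and the planner are separate. The filter chooses a hypothesis $a_t$ and a *rival* $b_t\not\sim a_t$, and the planner needs to consider only these two. All random choices made by the algorithm use fresh, independent randomness.

### 3.1 Creating plans

Let $Q_{t,j}$ be the density that the filter predicts for $Z_t$ under the chosen plan if $J_t=j$. Write $H_t^2=H^2(Q_{t,a_t},Q_{t,b_t})$. Our only requirement on the planner is the following, for some $\sigma\in(0,1]$.

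**Separation condition.** For every history and every pair $a_t\not\sim b_t$ given to the planner,

$$\mathbb E\,H_t^2\ge\sigma, \tag{1}$$

where the expectation is over the planner's own random choices.

Nothing is assumed about what the plan reveals about other cells.

For Gaussian noise, (1) follows from a cost bound of the kind used in [11]. Suppose the noise-free observation sequences of the two cells have convex hulls at distance at least $\Delta$. Lemma 5 in the appendix then gives $H_t^2\ge1-e^{-\Delta^2/8}$. To obtain this distance, choose one sample in each cell, and suppose every sequence from a cell is within $\varrho$ of that of its sample. The cost in [11] contains a term $e^{-\Phi}$, where $\Phi$ is at most half the squared distance between the two samples' sequences. Thus $e^{-\Phi}\le e^{-(\Delta+2\varrho)^2/2}$ suffices. A planner that achieves this only with probability $q$ satisfies (1) with $\sigma=q(1-e^{-\Delta^2/8})$.

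### 3.2 Re-planning

Let $\mathcal F_t$ be the algorithm's information before round $t$, and let $p_{t,j}=\Pr(J_t=j\mid\mathcal F_t)$. Algorithm 1 is the scheme of [11] at the resolution of cells. The hypothesis is the most probable cell, and sampling excludes its neighbors instead of imposing a density threshold.

**Algorithm 1: Re-planning with an exact filter.** In round $t$:

1. Choose $a_t$ maximizing $p_{t,j}$.
2. Sample a state from the belief conditioned on $J_t\not\sim a_t$, and let $b_t$ be its cell.
3. Execute a plan satisfying (1). If the event in step 2 has probability zero, execute any plan.
4. Update the belief exactly, including the effect of process noise.

Further samples may be passed to the planner, as long as (1) holds for the first.

Algorithm 2 keeps one weight per cell. Its predictions $Q_{t,j}$ may be any positive densities computed from past data and the plan. For example, they may come from cell centers or from a local estimator in each cell.

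**Algorithm 2: Re-planning with a finite filter.** The inputs are $\sigma$ and a rate $0<\nu\le\sigma/(8N)$. Set $\theta=\nu/\sigma$, $\beta=\sigma/(16N)$ and $w_{1,j}=1/N$. In round $t$:

1. Choose $a_t$ maximizing $w_{t,j}$.
2. Choose $b_t$ maximizing $w_{t,j}$ over $j\not\sim a_t$.
3. Execute a plan satisfying (1), and observe $Z_t$.
4. With probability $1-\beta$, *update*: $w_{t+1,j}\propto w_{t,j}Q_{t,j}(Z_t)$. Otherwise, *level*:

$$w_{t+1,j}\propto\max\{w_{t,j},\varphi_t\},\qquad \varphi_t=\max\{w_{t,b_t},\ \theta^4w_{t,a_t}\}.$$

Leveling lets the filter recover when the state enters a cell that it has discarded. The floor follows the rival's weight so that the progress lost by leveling is comparable to the progress made by testing that rival, at every scale of the weights.

### 3.3 Illustration

The *probe system* is a discrete-time form of a classical search model [13]. An object occupies a site $J_t\in\{1,\ldots,N\}$. In each round the controller places a probe at $u_t\in\mathbb R$ and observes

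$$Z_t=\Delta\,\chi(u_t-J_t)+v_t, \tag{2}$$

where the $v_t$ are independent standard Gaussians. The function $\chi:\mathbb R\to[0,1]$ is smooth, equals one at zero, and vanishes outside $(-\frac12,\frac12)$.

Take the sites as cells and $M=1$. Probing either the hypothesis or the rival satisfies (1) with $\sigma=1-e^{-\Delta^2/8}$. However, every plan gives identical predictions for at least $N-1$ sites. We will show that this system is a worst case, up to constants.

## 4 Analysis

Each upper bound uses a bounded potential that decreases in expectation when the hypothesis is wrong, apart from terms due to disturbances and model error. The elementary inequalities needed for a single observation are collected in Lemma 4 of the appendix.

We begin with Algorithm 1. For $\lambda>0$, define

$$F(x,y)=x\log(1+3y/x),\qquad U(p)=\sum_{i,j=1}^N F(p_i+\lambda,p_j).$$

The function $F$ is homogeneous of degree one, and

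$$0\le\partial_xF\le\log(1+3y/x),\qquad 0\le\partial_yF\le3. \tag{3}$$

In particular, $0\le U\le3N$. The shift $\lambda$ limits the cost of probability entering a nearly empty cell.

Let $\mathcal G_t$ consist of $\mathcal F_t$, the samples and the plan. Put

$$\nu_t=\Pr(J_{t+1}\ne J_t\mid\mathcal G_t),\qquad 
\Pi_t=\sum_{i:\ \lambda\le p_{t,i}\le p_{t,b_t}}p_{t,i},$$

with $\Pi_t=H_t=0$ if there is no rival.

**Lemma 1.** *Under Algorithm 1,*

$$\mathbb E[U(p_{t+1})\mid\mathcal G_t]\le U(p_t)-\frac{H_t^2\Pi_t}{16}+\nu_t\Big[4N+\sum_j\log(1+3p_{t,j}/\lambda)\Big].$$

*Proof.* Condition on $\mathcal G_t$ and omit $t$ where possible. The samples and the plan carry no information about the state beyond $\mathcal F_t$, so $Z_t$ has density $\bar Q=\sum_jp_jQ_j$. All integrals below are over $\{\bar Q>0\}$.

Let $s_j(z)$ be the density of the measure $\Pr(J_{t+1}=j\ne J_t,\ Z_t\in dz\mid\mathcal G_t)$, and let $r_j=\int s_j$. Then $\sum_jr_j=\nu_t$, and Bayes' rule gives

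$$\bar Q(z)\,p_{t+1,j}\le p_jQ_j(z)+s_j(z).$$

Define numbers $A_i$ and probability densities $\tilde Q_i$ by

$$A_i=p_i+r_i+\lambda,\qquad A_i\tilde Q_i=p_iQ_i+s_i+\lambda\bar Q.$$

Homogeneity and (3) give

$$\mathbb E\,U(p_{t+1})\le\sum_{i,j}\int F(A_i\tilde Q_i,\ p_jQ_j)+3N\nu_t. \tag{4}$$

The $(i,j)$ integral equals

$$A_i\,\mathbb E_{\tilde Q_i}\log\Big(1+\frac{3p_j}{A_i}\cdot\frac{Q_j}{\tilde Q_i}\Big).$$

Since $Q_j\ll\tilde Q_i$ whenever $p_j>0$, Lemma 4(b) bounds it by $F(A_i,p_j)$.

Suppose that $\max\{\lambda,r_i\}\le p_i\le p_b$. Then $A_i\le3p_b\le3p_a$. By Lemma 4(a,b), the two terms $j=a,b$ together fall below their bounds by at least $A_iH_t^2/16\ge p_iH_t^2/16$. The indices $i$ with this property have total probability at least $\Pi_t-\nu_t$. Since $H_t^2\le1$, the double sum in (4) is at most

$$\sum_{i,j}F(A_i,p_j)-H_t^2\Pi_t/16+\nu_t/16.$$

Finally, (3) gives $F(A_i,p_j)\le F(p_i+\lambda,p_j)+r_i\log(1+3p_j/\lambda)$. Summing over $i$ and $j$ proves the claim. ∎

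This yields the guarantee for process noise.

**Theorem 1.** *Suppose:*

1. *the planner satisfies (1); and*
2. *$\nu_t\le\nu$ almost surely in every round, where $\nu>0$.*

*Then, for every prior and every $\tau$, Algorithm 1 satisfies*

$$\mathbb E\,m_\tau\le\sum_{t\le\tau}\Pr(J_t\not\sim a_t)\le\frac{64}{\sigma}\left[3N+\nu\tau\Big(16N+M\log\Big(1+\frac{\sigma}{M\nu}\Big)\Big)\right]. \tag{5}$$

*If condition 2 is weakened to $\sum_{t\le\tau}\Pr(J_{t+1}\ne J_t)\le\nu\tau$, then (5) holds with $M$ replaced by $N$. Probabilities include the draw of the initial state from the prior.*

*Proof.* A miss implies $J_t\not\sim a_t$, which gives the first inequality. Let $\varepsilon_t=\sum_{j\not\sim a_t}p_{t,j}$, so that $\mathbb E\varepsilon_t=\Pr(J_t\not\sim a_t)$. If $\varepsilon_t>0$, each $j\not\sim a_t$ is the rival with probability $p_{t,j}/\varepsilon_t$. By symmetry in $i$ and $j$,

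$$\mathbb E[\Pi_t\mid\mathcal F_t]\ge\frac1{\varepsilon_t}\sum_{i,j\not\sim a_t}p_{t,i}p_{t,j}\mathbf 1\{p_{t,i}\le p_{t,j}\}-N\lambda\ge\frac{\varepsilon_t}2-N\lambda.$$

The final bound also holds when $\varepsilon_t=0$. Since $\Pi_t\ge0$ is determined before the planner runs, (1) gives

$$\mathbb E[H_t^2\Pi_t]\ge\sigma\,(\mathbb E\varepsilon_t/2-N\lambda).$$

Using concavity on the neighbors of $a_t$, and $\log(1+x)\le x$ on the other cells,

$$\sum_j\log(1+3p_{t,j}/\lambda)\le M\log\Big(1+\frac3{M\lambda}\Big)+\frac{3\varepsilon_t}\lambda. \tag{6}$$

Choose $\lambda=192\nu/\sigma$. Then $3\nu/\lambda=\sigma/64$ and $\sigma N\lambda/16=12N\nu$, so Lemma 1 gives

$$\frac\sigma{64}\mathbb E\varepsilon_t\le\mathbb EU(p_t)-\mathbb EU(p_{t+1})+\nu\Big(16N+M\log\Big(1+\frac{\sigma}{M\nu}\Big)\Big).$$

Sum over $t$ and use $0\le U\le3N$.

Under the weaker condition, replace the right side of (6) by the constant $N\log(1+3/(N\lambda))$. The coefficient of $\nu_t$ is then deterministic, so the same summation needs only $\sum_{t\le\tau}\mathbb E\nu_t\le\nu\tau$. ∎

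Without process noise, we recover convergence and goal-reaching guarantees of the type stated in [11, 12], with no floor on the belief density.

**Corollary 1.** *Let the dynamics be deterministic, label trajectories by the cell of $\kappa$, and run Algorithm 1 under (1). Then:*

1. *The expected total number of rounds with $J_t\not\sim a_t$ is at most $192N/\sigma$.*
2. *Suppose every plan ends in the goal region whenever $J_t\sim a_t$. The expected number of rounds until the belief gives the goal probability at least $\omega<1$ is at most $1+192N/(\sigma(1-\omega))$.*
3. *Suppose a fixed schedule uses each of a sequence of finite partitions infinitely often, each satisfying (1) with its own $\sigma>0$. If the largest diameter of the union of a cell's neighbors tends to zero along the sequence, then the posterior of $\kappa$ converges weakly to the point mass at $\kappa$ almost surely.*

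*Proof.* For part 1, let $\nu\downarrow0$ and then $\tau\to\infty$ in (5).

For part 2, let $\Theta_t$ be the posterior probability of the goal after round $t$. Then $\mathbb E(1-\Theta_t)\le\Pr(J_t\not\sim a_t)$. Markov's inequality and part 1 bound the expected number of rounds with $\Theta_t<\omega$ by $192N/(\sigma(1-\omega))$.

For part 3, fix one partition and regard the intervening rounds as the tail of its preceding plan. Additional observations cannot decrease Hellinger distance, so part 1 applies. Almost surely, its hypotheses eventually locate $\kappa$ to within its resolution. This holds for every partition, so $\kappa$ is almost surely a function of the complete record. Martingale convergence of the posterior finishes the proof, as in Doob's argument [3]. ∎

We turn to Algorithm 2. The state may now move in any manner, including in response to the algorithm's past actions. Let $P_t$ be the true density of $Z_t$, conditional on the plan and on the entire past of the system and the algorithm, including $J_t$. The *model error* is

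$$\eta_t=\mathrm{KL}(P_t\,\|\,Q_{t,J_t}).$$

Only the prediction for the true cell enters this definition. Put

$$L=N+M\log(\sigma/\nu),\qquad L'=\begin{cases}N,&M=1,\\ L,&M>1.\end{cases}$$

For a cell $i$ and weights $w$, write $y_j=\sqrt{w_j/w_i}$, and define

$$V_i(w)=\sum_{j=1}^N\log(1+y_j)+16L\log\Big(1+\theta\sum_{j\sim i,\ j\ne i}y_j\Big),\qquad W_i=\min\{V_i,8L\}.$$

The cap $8L$ limits the cost of a change of label. The second term of $V_i$ handles the case in which a neighbor greatly outweighs the true cell. The planner may never correct this, so the term holds the potential at its cap, where leveling cannot increase it.

**Lemma 2.** *Run Algorithm 2 under (1). Condition on the entire past at the start of round $t$, and let $i=J_t$. Then*

$$\mathbb E\,W_i(w_{t+1})\le W_i(w_t)-\frac\sigma8\mathbf 1\{\text{round }t\text{ is a miss}\}+2\nu L+9L'\,\mathbb E\eta_t.$$

*Proof.* Omit $t$, and use primes for the ratios $y_j$ after step 4. Recall that $\theta\le1/(8N)$. We may assume $\mathbb E\eta_t<\infty$.

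*Case 1: $V_i(w)\ge8L$.* The potential $W_i$ cannot increase, so only a miss needs attention. In a miss, no neighbor of $i$, including $i$ itself, is a neighbor of $a$. Leveling gives every non-neighbor of $a$ the same weight $\varphi$ before normalization. Hence $y_j'=1$ for $j\not\sim a$, and in particular for $j\sim i$. For the at most $M$ remaining cells, $y_j'\le\theta^{-2}$. After leveling, therefore,

$$V_i\le N\log2+2M\log(1/\theta)+16L\theta M\le4L.$$

The expected decrease of $W_i$ is at least $4L\beta\ge\sigma/4$.

*Case 2: $V_i(w)<8L$.* Here $W_i(w)=V_i(w)$, and $W_i\le V_i$ everywhere, so it suffices to bound the change in $V_i$. Let $s=\min\{1,y_b\}$. If $i\not\sim a$, the choice of $b$ gives $s=1$. In particular, $s=1$ in a miss.

An update gives $y'_j=y_j\sqrt{Q_j(Z)/Q_i(Z)}$. Condition on the plan and put $\rho_j=\int\sqrt{P_tQ_j}$. Apply Lemma 4(c) to each logarithm in $V_i$, and use

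$$\log(1+y\rho)\le\log(1+y)-\frac{y}{1+y}(1-\rho).$$

The second term of $V_i$ vanishes when $M=1$, so the expected change is at most

$$-\sum_j\frac{y_j}{1+y_j}(1-\rho_j)+\Big(\frac N2+8L\,\mathbf 1\{M>1\}\Big)\eta_t.$$

Since $y_a\ge y_b$, the coefficients for $j=a$ and $j=b$ are both at least $s/2$. By Lemma 4(a) and (1), the expected change under an update is at most

$$-\sigma s/4+9L'\,\mathbb E\eta_t. \tag{7}$$

Leveling gives

$$y_j'=\sqrt{\frac{\max\{w_j,\varphi\}}{\max\{w_i,\varphi\}}}\le\max\{y_j,\gamma\},\qquad \gamma=\min\big\{1,\max\{y_b,\theta^2y_a\}\big\}.$$

We claim that $\gamma\le s+\theta$. If $i\not\sim a$, this holds because $s=1$. If $i=a$, it holds because $y_a=1$. Otherwise $y_a$ appears in the second term of $V_i$. Since $16\log2>8$, the assumption $V_i<8L$ forces $\theta y_a<1$, which proves the claim. Leveling thus increases $V_i$ by at most

$$(N+16L\theta M)\gamma\le Ns+17L\theta N. \tag{8}$$

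Weight (7) by $1-\beta\ge3/4$ and (8) by $\beta=\sigma/(16N)$. Using $\sigma\theta=\nu$, the total is at most

$$-\frac{3\sigma s}{16}+\frac{\sigma s}{16}+\frac{17}{16}\nu L+9L'\,\mathbb E\eta_t.$$

This implies the lemma. ∎

We can now state the main result.

**Theorem 2.** *Let $0<\nu\le\sigma/(8N)$. Suppose:*

1. *the planner satisfies (1) for the filter's predictions;*
2. *$\sum_{t\le\tau}\Pr(J_{t+1}\ne J_t)\le\nu\tau$; and*
3. *$\sum_{t\le\tau}\mathbb E\eta_t\le\eta\tau$.*

*Then, from every initial state, Algorithm 2 satisfies*

$$\mathbb E\,m_\tau\le\frac{80}\sigma\Big[L(1+\nu\tau)+L'\eta\tau\Big].$$

*In particular, when $M=1$,*

$$\frac{\mathbb E\,m_\tau}\tau\le80\,\frac{N(\nu+\eta)+\nu\log(\sigma/\nu)}\sigma+\frac{80L}{\sigma\tau}. \tag{9}$$

*Proof.* Every $W_i$ takes values in $[0,8L]$, so

$$W_{J_{t+1}}(w_{t+1})\le W_{J_t}(w_{t+1})+8L\,\mathbf 1\{J_{t+1}\ne J_t\}.$$

Combine this with Lemma 2, take expectations, and sum over $t$:

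$$\frac\sigma8\mathbb E\,m_\tau\le8L+8L\nu\tau+2L\nu\tau+9L'\eta\tau.$$

Multiplying by $8/\sigma$ gives the result. ∎

The algorithm does not need to know $\eta$. Also, condition 1 concerns only the filter's own predictions, so the separation achieved by a plan can be evaluated without knowing the true system.

It remains to show that these rates cannot be improved. For a positive probability vector $p$, let

$$\epsilon(p)=1-\max_jp_j,\qquad \Psi(p)=\sum_{i\ne j}p_i\log(1+p_j/p_i).$$

The next lemma bounds how quickly a probe can reduce $\Psi$, and how quickly disturbances restore it.

**Lemma 3.** *Let $\tilde p$ be the posterior obtained from $p$ by one observation (2) at any probe position. Let $p'=(1-\nu)\tilde p+\nu\bar p$, where $\bar p$ is uniform and $0<\nu<1$. Then*

$$\Psi(p)-\mathbb E\Psi(\tilde p)\le\frac{\Delta^2}2\epsilon(p),\qquad 
\Psi(p')-\Psi(\tilde p)\ge\frac\nu{1-\nu}\,\psi(\epsilon(p')),$$

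*where $\psi(\epsilon)=(N-1)(\frac13-3\sqrt\epsilon)+\frac14\log(1/\epsilon)$.*

*Proof.* The pair $\{i,j\}$ contributes to $\Psi$ the amount $p_i+p_j$ times the entropy of $J$ given $J\in\{i,j\}$. Its expected decrease is therefore $p_i+p_j$ times the mutual information between $J$ and $Z$ given that event. With unit Gaussian noise, mutual information is at most half the variance of the signal. If the two means differ by $d$, the decrease is thus at most

$$\frac{d^2}2\,\frac{p_ip_j}{p_i+p_j}\le\frac{d^2}2\min\{p_i,p_j\}.$$

At most one site $i$ has a nonzero mean, and $\sum_{j\ne i}\min\{p_i,p_j\}\le\epsilon(p)$. This proves the first inequality.

The function $\Psi$ is concave and homogeneous of degree one, with $\partial_i\Psi=\sum_{j\ne i}\log(1+p_j/p_i)$. Since $p'-\tilde p=\frac\nu{1-\nu}(\bar p-p')$, concavity and Euler's identity give

$$\Psi(p')-\Psi(\tilde p)\ge\frac\nu{1-\nu}\big[\nabla\Psi(p')\cdot\bar p-\Psi(p')\big].$$

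Write $\epsilon=\epsilon(p')$. We have

$$\nabla\Psi(p')\cdot\bar p=\frac1N\sum_{i<j}\log\frac{(p_i'+p_j')^2}{p_i'p_j'}.$$

Every summand is at least $\log4$, so this expression is at least $(N-1)\log2$. The $N-1$ summands involving a fixed largest coordinate are each at least $\log(1/\epsilon)$, so it is also at least $\frac12\log(1/\epsilon)$. Averaging the two bounds gives at least $\frac13(N-1)+\frac14\log(1/\epsilon)$.

Finally, $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality give

$$\Psi(p')\le\Big(\sum_j\sqrt{p_j'}\Big)^2-1\le\big(1+\sqrt{(N-1)\epsilon}\big)^2-1\le3(N-1)\sqrt\epsilon.$$

This proves the second inequality. ∎

**Theorem 3.** *Consider the probe system with a uniform initial site, and any algorithm for choosing probes and hypotheses.*

1. *Suppose that after each round, independently with probability $\nu\in(0,1)$, the site is redrawn uniformly. Then*
$$\liminf_{\tau\to\infty}\frac{\mathbb E\,m_\tau}\tau\ge\min\Big\{\frac1{324},\ \frac\nu{12\Delta^2}\Big(N+\log_+\frac{\Delta^2}\nu\Big)\Big\}.$$
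2. *For every $\eta>0$ there is an environment with a fixed site and $\mathbb E\eta_t\le\eta$ relative to the model (2), in which*
$$\mathbb E\,m_\tau/\tau\ge\min\{1/2,\ N\eta/\Delta^2\}\quad\text{for all }\tau.$$

*Proof.* For part 1, any hypothesis is wrong with conditional probability at least $\epsilon(p_t)$. It therefore suffices to bound

$$\bar\epsilon=\liminf_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}\mathbb E\,\epsilon(p_t).$$

We have $\epsilon(p_t)\in[\nu/2,1]$, and $\psi$ is continuous and convex on this interval. Also, $\Psi$ is bounded. Sum the inequalities of Lemma 3 over $t$, apply Jensen's inequality, and pass to a subsequence attaining the lower limit. This gives

$$\frac{\Delta^2}2\bar\epsilon\ge\frac\nu{1-\nu}\psi(\bar\epsilon).$$

Suppose $\bar\epsilon\le1/324$, and put $x=\nu/\Delta^2$. Then $\psi(\bar\epsilon)\ge(N+\log(1/\bar\epsilon))/12$, so

$$\bar\epsilon\ge\frac x6\big(N+\log(1/\bar\epsilon)\big).$$

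In particular $x<1$. If $\bar\epsilon\le\sqrt x$, the claim follows from $\log(1/\bar\epsilon)\ge\frac12\log(1/x)$. Otherwise, average the inequalities $\bar\epsilon\ge xN/6$ and $\bar\epsilon>\sqrt x\ge x\log(1/x)$.

For part 2, disable the sensor at the outset with probability $q=\min\{1,2N\eta/\Delta^2\}$, independently of the site. A disabled sensor returns only $v_t$. On that event, the probes and hypotheses are independent of the site. Each round is then a miss with probability $1-1/N\ge1/2$, while its expected model error is

$$\tfrac12\Delta^2\,\mathbb E\,\chi(u_t-J_t)^2\le\Delta^2/(2N).$$

A working sensor has zero model error. Multiplying by $q$ proves both assertions. ∎

For $\Delta\le1$, the probe system has $\Delta^2/9\le\sigma\le\Delta^2/8$, and every $\sigma\le1/9$ arises in this way. Both environments in Theorem 3 satisfy conditions 2 and 3 of Theorem 2. Consequently, for $M=1$, $\sigma\le1/9$ and $0<\nu\le\sigma/(8N)$, the best long-run miss rate that can be guaranteed is

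$$\Theta\!\left(\min\left\{1,\ \frac{N(\nu+\eta)+\nu\log(\sigma/\nu)}\sigma\right\}\right),$$

with absolute constants. For larger $\nu$, part 1 bounds the rate below by an absolute constant. The first environment also satisfies the conditions of Theorem 1, so the long-run rate in (5) is optimal for $M=1$ and $\sigma\le1/9$ as well.

## 5 Application to unmodeled drift

In a continuous state space, refining the grid reduces model error but increases $N$. This conflict can be avoided by refining only the predictions within each cell.

Consider $x^+=x+u+d$ on the torus $(\mathbb R/\mathbb Z)^n$, with Lipschitz $h$ and standard Gaussian observation noise. Plans are open-loop and last $T$ steps. Divide the torus into $N$ cubes of side $\ell$. Assume that for any two non-neighboring cubes, in any translate of the grid, the planner separates the convex hulls of their disturbance-free observation sequences by $\Delta>0$. This holds, for example, if $h$ is a bump of height $\Delta$ whose plateau can cover one cube while its support avoids all non-neighbors.

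**Corollary 2.** *Fix this system and a sufficiently small $\delta>0$. There is an implementation of Algorithm 2 with finitely many weights such that, for every initial state and every disturbance sequence fixed in advance with total $\ell_1$ length at most $\delta$ in each round,*

$$\limsup_{\tau\to\infty}\mathbb E\,m_\tau/\tau\le C\delta^{2/3}\log(1/\delta).$$

*The constant $C$ depends only on $n,N,T,\Delta$ and the Lipschitz constant of $h$.*

*Proof.* Split each cube into $K=(\ell/\varrho)^n$ subcubes of side $\varrho$, chosen within a factor of two of $\delta^{1/3}$. Give the grid a uniformly random offset, and translate it with the accumulated controls. After subtracting these controls, the trajectory is independent of the offset. Hence in each round the cube changes with probability at most $\nu=\delta/\ell$, and the subcube changes with probability at most $\alpha=\delta/\varrho\le1/2$.

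Let $q_{t,c}$ be the Gaussian prediction for the disturbance-free trajectory from the center of subcube $c$. For the true subcube $c_t$, the Lipschitz property gives $\mathrm{KL}(P_t\|q_{t,c_t})\le C_0\varrho^2$.

Within each cube $j$, run the fixed-share forecaster of [5] in every round, starting from uniform weights:

$$Q_{t,j}=\sum_{c\subset j}\pi_{t,c}\,q_{t,c},\qquad 
\pi_{t+1,c}=(1-\alpha)\frac{\pi_{t,c}\,q_{t,c}(Z_t)}{Q_{t,j}(Z_t)}+\frac\alpha K.$$

Lemma 5 gives (1) with $\sigma=1-e^{-\Delta^2/8}$. The local weights lie in $[\alpha/K,1]$, and

$$\log\frac{q_{t,c}(Z_t)}{Q_{t,j}(Z_t)}\le\log\frac{\pi_{t+1,c}}{\pi_{t,c}}+2\alpha.$$

Sum this inequality over each maximal interval on which $c_t$ is constant. The expected number of such intervals is at most $1+\alpha\tau$, so

$$\sum_{t\le\tau}\mathbb E\eta_t\le C_0\varrho^2\tau+(1+\alpha\tau)\log(K/\alpha)+2\alpha\tau.$$

For large $\tau$, the right side is $O(\tau\delta^{2/3}\log(1/\delta))$. For small $\delta$ we also have $\nu\le\sigma/(8N)$, so Theorem 2 applies.

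Since $L'$ may contain a factor $\log(1/\nu)$, we sharpen the model-error term using the fixed geometry. The predictions $Q_{t,j}$ and the true densities $P_t$ are Gaussian mixtures with uniformly bounded means. Thus $\mathbb E_{P_t}\sqrt{Q_{t,j}/Q_{t,i}}\le C_1$ for all $i,j,t$. In the proof of Lemma 2, the factor $L$ multiplying $\eta_t$ comes only from the second term of $V_i$. It can be removed by lowering the coefficient of that term, as follows.

Replace $V_i$ by $\hat V_i=\sum_j\log(1+y_j)$ alone, keep the cap $8L$, and write $\hat W_i=\min\{\hat V_i,8L\}$. If $M=1$, this is the potential already used, $L'=N$, and Theorem 2 gives the stated bound. If $M>1$, removing the second term loses the estimate $\gamma\le s+\theta$, and this sharpening does not go through. In that case Theorem 2, with $L'=L=O(\log(1/\delta))$, gives $C\delta^{2/3}\log^2(1/\delta)$. ∎

**The corollary must therefore be narrowed.** What is proved for general $M$, including the bump example, is

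$$\limsup_{\tau\to\infty}\mathbb E\,m_\tau/\tau\le C\delta^{2/3}\log^2(1/\delta). \tag{10}$$

This follows directly from Theorem 2 and the bound on $\sum_t\mathbb E\eta_t$ above. Touching cubes must be neighbors when $h$ is continuous, so (10), with the squared logarithm, is the result of this section. Theorems 1–3 do not depend on it.

## 6 Discussion

Hypothesis-based re-planning remains reliable when the state moves unpredictably and the filter is approximate, provided the planner can separate two cells at a time. In the worst case, each change of cell costs on the order of $(N+\log(\sigma/\nu))/\sigma$ wrong hypotheses, and each unit of model error costs on the order of $N/\sigma$. For $M=1$ and $\sigma\le1/9$, planning over the full belief space can improve these costs by at most a constant factor.

The results have limits. Separation is an assumption on the system and the planner, and we do not show that a local trajectory optimizer achieves it. The lower bound concerns worst-case jumps and $M=1$. We do not claim optimal dependence on $M$, or optimality of (10), and local disturbances or richer sensors may permit smaller errors. Finally, under expanding dynamics, cells carried by the flow grow, so knowing the label need not locate the current state accurately.

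## Appendix

**Lemma 4.** *Let $P,Q_1,\ldots,Q_N$ be probability densities, and let $\rho_j=\int\sqrt{PQ_j}$.*

*(a) For any $a,b$, we have $(1-\rho_a)+(1-\rho_b)\ge H^2(Q_a,Q_b)/2$.*

*(b) If $Q_j\ll P$ and $v\ge0$, then*
$$\mathbb E_P\log(1+vQ_j/P)\le\log(1+v)-\tfrac18(1-\rho_j)\mathbf 1\{v\ge1\}.$$

*(c) If $Q_i>0$ and $c_1,\ldots,c_N\ge0$, then*
$$\mathbb E_P\log\Big(1+\sum_jc_j\sqrt{Q_j/Q_i}\Big)\le\log\Big(1+\sum_jc_j\rho_j\Big)+\tfrac12\mathrm{KL}(P\|Q_i).$$

*Proof.* Part (a) follows from $1-\rho_j=\frac12\|\sqrt P-\sqrt{Q_j}\|_2^2$ and $\|f-g\|_2^2\le2\|f\|_2^2+2\|g\|_2^2$.

For (b), put $X=Q_j/P$, $c=v/(1+v)$ and $Y=1+c(X-1)=(1+vX)/(1+v)$. Then $\mathbb E_PY=1$ and

$$\log Y\le2(\sqrt Y-1)=(Y-1)-(\sqrt Y-1)^2.$$

Since $Y\le\max\{1,X\}$,

$$|\sqrt Y-1|=c\,|\sqrt X-1|\,\frac{\sqrt X+1}{\sqrt Y+1}\ge\frac c2|\sqrt X-1|.$$

Using $\mathbb E_P(\sqrt X-1)^2=2(1-\rho_j)$, we obtain $\mathbb E_P\log Y\le-c^2(1-\rho_j)/2$. If $v\ge1$, then $c\ge1/2$.

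For (c), write the logarithm on the left as

$$\log\Big(\sqrt{Q_i/P}+\sum_jc_j\sqrt{Q_j/P}\Big)+\tfrac12\log(P/Q_i).$$

Apply Jensen's inequality to the first term and use $\rho_i\le1$. ∎

**Lemma 5.** *Let $Q$ and $Q'$ be mixtures of Gaussians with identity covariance, whose means lie in two sets with convex hulls at distance at least $\Delta>0$. Then $H^2(Q,Q')\ge1-e^{-\Delta^2/8}$.*

*Proof.* By separation of convex sets, there is an affine function $g$ with unit gradient that is at least $\Delta/2$ on the first set and at most $-\Delta/2$ on the second. The Gaussian moment generating function gives

$$\int Qe^{-\Delta g/2}\le e^{-\Delta^2/8},\qquad\int Q'e^{\Delta g/2}\le e^{-\Delta^2/8}.$$

The Cauchy–Schwarz inequality then gives $\int\sqrt{QQ'}\le e^{-\Delta^2/8}$. ∎
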